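\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\del{\partial}
\def\eps{\varepsilon}
\def\dx{\,{\rm d}x}
\def\dmu{\,{\rm d}\mu}
\def\E{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Op}{Op}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Frequency-uniform noise absorption by an arbitrarily small part\\
of the wall of a typical convex $C^{1,\omega}$ room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
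\noindent We consider the Helmholtz equation in a bounded convex domain of $\R^n$, $n\ge2$. The wall is reflecting, except where it carries an absorber whose Robin coefficient and dissipative part are both of the order of the wave number $k$. Let $\omega$ be a concave modulus of continuity with $t\ll\omega(t)\lesssim t^{19/20}$. We prove that a Baire-typical convex domain of class $C^{1,\omega}$ has the following property. For every $\beta>0$, a single distribution of absorber, supported on a fraction of the wall smaller than $\beta$, gives for all $k\ge1$ the same energy bound as the fully absorbing wall, up to a constant factor. In the plane, this distribution can be the characteristic function of finitely many arcs. In higher dimensions, it is a smooth density. Consequently, the wave equation in such a domain is exponentially stabilized from boundary sets of arbitrarily small area. We also show the limits of this improvement. The constant factor is always at least of order $1/\beta$, a ball needs at least half of its wall, and the exceptional domains are dense.
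\end{abstract}

\section{Introduction}

We ask how much of the wall of a room must be covered by an absorbing material to control the acoustical energy at all frequencies. The shape of the room is fixed. The design parameter is the function $\chi$, with values in $[0,1]$, which multiplies the Robin coefficient in the Helmholtz system~\eqref{EqHelm}. We work in the following class of domains.

\begin{definition}\label{DefRoom}
Let $\omega$ be a concave modulus of continuity such that $\omega(t)/t\to\infty$ and $\omega(t)=O(t^{19/20})$ as $t\to0$. A \emph{room} is a bounded convex domain $\Omega=\{p<1\}\subset\R^n$ containing $0$, whose gauge $p$ (convex and $1$-homogeneous) restricts to an element of the closure of $C^\infty(S^{n-1})$ in $C^{1,\omega}(S^{n-1})$. We denote by $\mathcal C_\omega$ the set of rooms, with the $C^{1,\omega}$ distance between the gauges.
\end{definition}

The set $\mathcal C_\omega$ is closed in an open subset of a Banach space, so it is a Baire space. A property is \emph{typical} if it holds on a dense $G_\delta$ set. For $\omega(t)=t\log(1/t)$ near $0$, the rooms are of class $C^{1,s}$ for all $s<1$.

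The question comes from Magoul\`es, Menoux and Rozanova-Pierrat~\cite{MMR}, who ask whether a small quantity of absorber can do as well as a complete covering. They prove the existence of relaxed optimal distributions on a bounded frequency range, and find numerically that $50\%$ of one side of a square is enough on one such range. We examine how far the fraction can be lowered when the range is also made unbounded. Relaxation does not answer this question. The constant density $\chi\equiv\beta$ occupies the whole wall, and the characteristic functions which approximate it must be refined as the range grows.

For a fully absorbing convex or smooth wall, the solution with source $F$ satisfies $k\|u\|_{L^2}\le C\|F\|_{L^2}$, and the power of $k$ is optimal~\cite{CF,BSW}. For a partial covering of a smooth wall, an arbitrary open absorber gives logarithmic decay in time~\cite{LR}. Exponential decay is governed by the geometric control condition of Bardos, Lebeau and Rauch~\cite{BLR}, which requires every ray to meet the absorber. Regions of small measure with this property are known if they may lie in the interior~\cite{CDFS}, or may move~\cite{LLTT}. Boundary regions adapted to particular shapes can be found by multipliers~\cite{Os}. We know of no earlier example of a fixed bounded domain which is uniformly stabilized from static boundary sets of arbitrarily small area. The difficulty is that the absorber selects only the point of impact of a ray and not its direction, and that it must catch every ray, including the periodic ones.

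Our main result, Theorem~\ref{ThMain}, shows that a typical room is such a domain. The distribution is smooth in general, and can be a characteristic function if $n=2$. Theorem~\ref{ThLower} gives the lower bounds. In particular, ``typical'' cannot be replaced by ``every'', and in a ball the fraction $50\%$ cannot be lowered.

The construction starts from a polytope. The rays which stay away from its edges form finitely many periodic tubes. This goes back to Galperin, Kr\"uger and Troubetzkoy~\cite{GKT}; see~\cite{HHM} for polygons and Ceki\'c, Georgiev and Mukherjee~\cite{CGM} for all dimensions. A tube of periodic rays cannot be blocked by a set of small area. The new step is to inflate the facets very slightly. The rays then drift slowly across each tube, and one thin strip per tube catches all of them. The use of polytopes to study typical convex billiards is in the spirit of Gruber~\cite{Gr}.

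To pass from rays to waves, we use semiclassical measures, as in~\cite{GL,BDL}. Those works require bounded curvature, which our rooms need not have. The jumps of $\chi$ also need care (compare~\cite{CR}). We therefore prove the case that we need directly.

In Section~\ref{SecModel}, we introduce the model. In Section~\ref{SecParam}, we state the main theorem, construct the absorbers (Subsections~\ref{SubRays} and~\ref{SubDense}) and prove the wave estimates (Subsections~\ref{SubBound}--\ref{SubTime}). Section~\ref{SecLower} contains the lower bounds.

\section{Model and its basic properties}\label{SecModel}

Let $\Omega$ be a bounded Lipschitz domain with outward normal $\nu$ and surface measure $\mu$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For a measurable $\chi:\del\Omega\to[0,1]$, $F\in L^2(\Omega)$ and $k\ge1$, we consider the pure Robin case of the model of~\cite{MMR}:
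\begin{equation}\label{EqHelm}
(\Delta+k^2)u=F\ \text{ in }\Omega,\qquad \del_\nu u+\alpha(k)\chi u=0\ \text{ on }\del\Omega .
\end{equation}
The material is described by a continuous function $\alpha$. We assume throughout that, for some $a_0,a_1>0$,
\begin{equation}\label{EqAlpha}
\re\alpha(k)\ge0,\qquad a_0k\le-\im\alpha(k)\le|\alpha(k)|\le a_1k .
\end{equation}
An example is $\alpha(k)=\kappa-iak$ with $\kappa,a>0$. A weak solution is a function $u\in H^1(\Omega)$ such that
\begin{equation}\label{EqVF}
\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)\dx+\alpha\int_{\del\Omega}\chi u\bar v\dmu=-\int_\Omega F\bar v\dx\qquad\forall v\in H^1(\Omega).
\end{equation}
Taking $v=u$, we obtain
\begin{equation}\label{EqEnergy}
a_0k\int_{\del\Omega}\chi|u|^2\dmu\le\|F\|\|u\|,\qquad \|\nabla u\|^2\le k^2\|u\|^2+\|F\|\|u\| .
\end{equation}

Suppose that $\chi>0$ on a nonempty open part of $\del\Omega$. If $F=0$, both Cauchy data of $u$ vanish there. The extension of $u$ by zero across this part is then analytic, so $u=0$. By the Fredholm alternative, \eqref{EqVF} is well posed. Its solution operator is continuous in $k$, hence bounded on bounded ranges of $k$.

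Since $\del_\nu u\in L^2(\del\Omega)$, the trace of $u$ belongs to $H^1(\del\Omega)$, and the Rellich identity holds (see~\cite[Theorem~4.24]{McL} and~\cite{CGLS}). For a real vector field $m$ of class $C^2$, it reads
\begin{multline}\label{EqRellich}
\int_{\del\Omega}\big[(k^2|u|^2-|\nabla u|^2)\,m\cdot\nu+2\re(\del_\nu u\;m\cdot\nabla\bar u)\big]\dmu\\
=\int_\Omega\big[2Dm[\nabla u]+(k^2|u|^2-|\nabla u|^2)\dive m+2\re(F\,m\cdot\nabla\bar u)\big]\dx,
\end{multline}
where $Dm[\zeta]=\re\sum_{i,j}\del_im_j\,\zeta_i\bar\zeta_j$.

\section{Parametric problem on an unbounded frequency range}\label{SecParam}

As in~\cite{MMR}, let $U_{ad}(\beta)$ be the set of characteristic functions with mean value $\beta$ on $\del\Omega$. We measure the performance of a distribution by
\[
M(\chi)=\sup_{k\ge1}\ \sup_{F\ne0}\frac{k\|u\|}{\|F\|},
\]
with $M(\chi)=\infty$ if~\eqref{EqVF} is ill posed for some $k\ge1$. By~\eqref{EqEnergy}, this number controls the interior energy on every frequency range $I\subset[1,\infty[$:
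\[
\int_I\big(k^2\|u\|^2+\|\nabla u\|^2\big)\,{\rm d}k\le\big(2M(\chi)^2+M(\chi)\big)\int_I\|F(k)\|^2\,{\rm d}k .
\]
Thus $M(\chi)<\infty$ means that $\chi$ satisfies the same estimate as the fully absorbing wall, up to a factor independent of the frequency.

\begin{definition}
A distribution $\chi\not\equiv0$ is \emph{regular} if it is the restriction of a $C^\infty$ function from $\R^n$ to $[0,1]$, or if $n=2$ and it is the characteristic function of a finite union of open arcs. A room is \emph{$\beta$-absorbing} if there is a compact set $E\subset\del\Omega$ with $\mu(E)<\beta\mu(\del\Omega)$ such that $M(\chi)<\infty$ for every regular $\chi$ which is positive on $E$ and every $\alpha$ satisfying~\eqref{EqAlpha}.
\end{definition}

In a $\beta$-absorbing room, we can therefore take $\chi$ smooth and supported on a fraction of the wall smaller than $\beta$. If $n=2$, we can also take $\chi\in U_{ad}(\beta)$, with finitely many arcs.

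\begin{theorem}\label{ThMain}
Let $n\ge2$, and let $\omega$ be as in Definition~\ref{DefRoom}. A typical room of $\mathcal C_\omega$ is $\beta$-absorbing for all $\beta\in\,]0,1[$. In addition, for each fixed $\beta$, the $\beta$-absorbing rooms with $C^\infty$ boundary and positive curvature are dense in $\mathcal C_\omega$.
\end{theorem}

The proof has a geometric part and an analytic part, linked by the next definition. An \emph{orbit} is a sequence $(x_i)_{i\in\Z}$ of boundary points, with $x_i\ne x_{i+1}$, which obeys the law of reflection at each $x_i$.

\begin{definition}
Compact sets $K_1,\dots,K_N\subset\del\Omega$ form a \emph{non-trapping family} if
\begin{enumerate}
\item[(a)] their convex hulls are pairwise disjoint;
\item[(b)] there is $c>0$ such that, for distinct points $x\in K_i$ and $y\in K_j$, the ratio $|(x-y)\cdot\nu(x)|/|x-y|$ is greater than $c$ if $i\ne j$, and less than $c$ if $i=j$;
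\item[(c)] there is no orbit with $x_i\in K_{s_i}$ and $s_i\ne s_{i+1}$ for all $i\in\Z$.
\end{enumerate}
\end{definition}

From now on, $\gamma=19/20$.

\begin{proposition}\label{PropGeom}
Let $\beta,\tau>0$. Every nonempty open subset of $\mathcal C_\omega$ contains a nonempty open set of rooms with the following property. There is a non-trapping family of sets of diameter less than $\tau$ such that $E=\overline{\del\Omega\setminus\bigcup_jK_j}$ satisfies $\mu(E)<\beta\mu(\del\Omega)$.
\end{proposition}

\begin{proposition}\label{PropWave}
For every $\Lambda$, there is $\tau=\tau(n,\Lambda)>0$ with the following property. Let $\Omega$ be a strictly convex room with $\|p\|_{C^{1,\gamma}(S^{n-1})}+\|1/p\|_{L^\infty(S^{n-1})}\le\Lambda$. Let $(K_j)$ be a non-trapping family of sets of diameter less than $\tau$. Then $M(\chi)<\infty$ for every regular $\chi$ which is positive outside $\bigcup_jK_j$.
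\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
Smooth rooms with positive curvature are dense: it suffices to average $p$ smoothly over rotations close to the identity, and to add a small multiple of $|x|$. The rooms whose boundary contains a segment of length at least $1/j$ form a closed set. Hence a typical room is strictly convex.

The constant $\Lambda$ can be chosen locally uniformly on $\mathcal C_\omega$. The two propositions thus give, for each $\beta$, an open dense set $\mathcal O_\beta$ whose strictly convex elements are $\beta$-absorbing. This proves the second assertion. For the first, we intersect all the sets $\mathcal O_{1/j}$ with the set of strictly convex rooms.
\end{proof}

\subsection{Trapped rays of a polytope and of its inflation}\label{SubRays}

Let $P=\{\max_jL_j<1\}$ be a bounded convex polytope, where the $L_j$ are linear forms, with facets $P_j\subset\{L_j=1\}$. Let $Q_j$ be a compact subset of the relative interior of $P_j$. We denote by $\Sigma$ the set of \emph{itineraries} $s=(s_i)_{i\in\Z}$, with $s_i\ne s_{i+1}$, for which $P$ has an orbit with $x_i\in Q_{s_i}$ for all $i$. For $i\ne j$, the set $Q_i$ is at a positive distance from the hyperplane $\{L_j=1\}$. So the chords of these orbits have lengths bounded below and are uniformly transversal to the facets. The set $\Sigma$ is compact and invariant under shifts.

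The next lemma is essentially known~\cite{GKT,HHM,CGM}. We include a short proof of the form that we use.

\begin{lemma}\label{LemFinite}
The set $\Sigma$ is finite. In particular, all its elements are periodic.
\end{lemma}

\begin{proof}
We unfold an orbit with itinerary $s$ into a straight line, keeping the chord $[x_0,x_1]$ fixed. The line crosses isometric copies $G_i$ of the facets $P_{s_i}$, and these copies depend only on $s$. Their diameters are bounded, so $G_{-l}$ and $G_0$ determine the direction $\xi$ of the line up to $O(1/l)$. Hence $\xi$ depends only on $(s_i)_{i\le0}$, and does so continuously. Let $\pi$ be the orthogonal projection on $\xi^\perp$, and set
\[
C(s)=\bigcap_{i\in\Z}\pi(G_i),\qquad C^-(s)=\bigcap_{i\le0}\pi(G_i),\qquad V(s)=\operatorname{vol}_{n-1}C(s).
\]
The function $V$ is invariant under shifts, and $V\ge V_0>0$ by uniform transversality. Moreover, if $s^m\to s$ and $l_m\to\infty$, then
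\begin{equation}\label{EqUSC}
\limsup_{m\to\infty}\ \operatorname{vol}_{n-1}\bigcap_{|i|\le l_m}\pi^m(G_i^m)\le V(s).
\end{equation}
To see this, keep only the indices $|i|\le l$, let $m\to\infty$, and then let $l\to\infty$. In particular, $V$ is upper semicontinuous.

Suppose that $\Sigma$ is infinite. The set $\Sigma'$ of its non-isolated points is then nonempty, compact and invariant. Let $s$ maximize $V$ on $\Sigma'$, and let $s^m\to s$ with $s^m\ne s$. Let $i_m$ be an index of smallest absolute value at which $s^m$ and $s$ differ. After extraction, and after reversing time if necessary, $i_m\to+\infty$. We shift both sequences so that $i_m$ becomes $1$, and pass to the limit. This gives $a\in\Sigma'$ and $a'\in\Sigma$ such that
\[
V(a)\ge V(s),\qquad a_i=a_i'\ \text{ for } i\le0,\qquad a_1\ne a_1' .
\]
They have the same direction $\xi$, which points out of $P$ on both $P_{a_1}$ and $P_{a_1'}$. The projections of these two facets have disjoint interiors. Hence $C(a)$ and $C(a')$ are subsets of $C^-(a)$ with disjoint interiors.

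Let $a''\in\Sigma'$ be a limit point of the sequences $(a_{i-m})_{i\in\Z}$ as $m\to+\infty$. By~\eqref{EqUSC}, $V(a'')\ge\operatorname{vol}_{n-1}C^-(a)\ge V(s)+V_0$. This contradicts the choice of $s$.
\end{proof}

We now inflate the facets: near $Q_j$, we replace the hyperplane $\{L_j=1\}$ by the large sphere
\begin{equation}\label{EqSphere}
L_j(x)+\eps|x|^2=1 .
\end{equation}

\begin{lemma}\label{LemInflate}
There are finite unions $H_j\subset\{L_j=1\}$ of affine subspaces of dimension $n-2$ with the following property. Let $Q_j'\subset Q_j\setminus H_j$ be compact, and let $K_j$ be the radial projection of $Q_j'$ on the sphere~\eqref{EqSphere}. Then condition~(c) holds for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Let $s\in\Sigma$ have period $q$. The unfolding gives an isometry which maps each $G_i$ to $G_{i+q}$. Its linear part fixes $\xi$, so it induces an isometry $R$ of $\xi^\perp$ which preserves $C(s)$. We take the barycenter of $C(s)$ as the origin of $\xi^\perp$, so that $R$ is an orthogonal map. We describe a line with direction close to $\xi$ by its position $z\in\xi^\perp$ and its slope $v\in\xi^\perp$. The return map after $q$ reflections on the spheres is smooth in $(z,v,\eps)$. For $\eps=0$, it is
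\[
(z,v)\mapsto\big(R^{-1}(z+lv),\,R^{-1}v\big),
\]
where $l$ is the length of a period.

\emph{Choice of the sets $H_j$.} We associate to $s$ a nonconstant affine function $A$ on $\xi^\perp$.

If $R$ has infinite order, it acts as an irrational rotation on some plane. We let $A$ be an orthogonal coordinate in this plane. Then $\inf_m|A(R^{-m}z)|=0$ for all $z$.

If $R$ has finite order, we replace $q$ by a multiple such that $R$ is the identity. Let $x_i(z)\in\{L_{s_i}=1\}$ be the $i$-th point of impact of the line $(z,0)$ for $\eps=0$, and let $\theta_i$ be its angle of incidence. The map $z\mapsto x_i(z)$ is affine and injective. We fix a unit vector $e\in\xi^\perp$ and set
\[
A(z)=\del_e\sum_{i=1}^q\frac{\cos\theta_i}{|\nabla L_{s_i}|}\,|x_i(z)|^2 .
\]
This function is affine, and $\del_eA>0$. We claim that the slope $v'$ after one return satisfies
\begin{equation}\label{EqDrift}
e\cdot(v'-v)=-2\eps A(z)+O(\eps|v|+\eps^2).
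\end{equation}
Since $v'=v$ for $\eps=0$, it suffices to compute the derivative in $\eps$ at $\eps=0$ and $v=0$. Moving a point of impact along a flat mirror does not change the reflected direction, so only the variations of the normals contribute. If the outward normal $\nu$ at the $i$-th impact varies by $\dot\nu\perp\nu$, then the unfolded direction varies by $2(\xi\cdot\dot\nu)\nu-2(\xi\cdot\nu)\dot\nu$. The component of this vector along $e$ is
\[
-2(\xi\cdot\nu)\ \dot\nu\cdot\Big(e-\frac{e\cdot\nu}{\xi\cdot\nu}\,\xi\Big).
\]
After folding back, the vector in parentheses is $\del_ex_i$, and $\dot\nu$ is the tangential part of $2x_i/|\nabla L_{s_i}|$. Summing over $i$ gives~\eqref{EqDrift}.

In both cases, we include in $H_{s_0}$ the points where the lines $(z,0)$ with $A(z)=0$ meet $\{L_{s_0}=1\}$. By Lemma~\ref{LemFinite}, this defines finitely many affine subspaces.

\emph{Proof of (c).} Suppose that (c) fails along a sequence $\eps\to0$, and choose a corresponding orbit for each $\eps$. Every limit of shifts of these orbits is an orbit of $P$ in $\bigcup_jQ_j'$. Since $\Sigma$ is finite, there is $l_0$ such that a sequence belongs to $\Sigma$ as soon as all its blocks of length $l_0$ occur in $\Sigma$. So, for small $\eps$, the itineraries of our orbits belong to $\Sigma$. We may assume that they are all equal to one $s$.

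Let $(z_m,v_m)$ describe the chord which follows the impact number $mq$. The same compactness argument gives, as $\eps\to0$,
\[
\sup_m|v_m|\to0,\qquad \inf_m|A(z_m)|\ge c>0,\qquad \sup_m|z_{m+1}-R^{-1}z_m|\to0 .
\]
If $R$ has infinite order, a limit point $z$ of $z_0$ satisfies $|A(R^{-m}z)|\ge c$ for all $m$, which is impossible. If $R$ is the identity, we fix a small $\eps$. The steps $z_{m+1}-z_m$ are then too short to cross the slab $\{|A|<c\}$, so $A(z_m)$ has a constant sign. By~\eqref{EqDrift}, $|e\cdot(v_m-v_0)|\ge c\eps m$ for all $m\ge0$. This contradicts the boundedness of $v_m$.
\end{proof}

\subsection{Existence of small absorbers}\label{SubDense}

\begin{proof}[Proof of Proposition~\ref{PropGeom}]
The given open set $\mathcal U$ contains a smooth room $\{p<1\}$ with positive curvature. Let $(y_j)$ be a maximal $r$-separated subset of its boundary, with $r$ small. Set $L_j(x)=\nabla p(y_j)\cdot x$ and $P=\{\max_jL_j<1\}$. Since the curvature is positive,
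\begin{equation}\label{EqCurv}
c|x-y_j|^2\le1-L_j(x)\le C|x-y_j|^2\qquad\text{if }p(x)=1 .
\end{equation}
Here $c$ and $C$ depend only on $p$. If $L_j$ realizes the maximum at $x\ne0$, it follows that $|x/p(x)-y_j|\le Cr$. Hence the facets have diameter at most $Cr$, and $|\nabla\max_jL_j-\nabla p|\le Cr$ almost everywhere.

Fix $\theta>0$ with $(1-\theta)^{n-1}>1-\beta/2$, and let $Q_j=y_j+(1-\theta)(P_j-y_j)$. For $x\in Q_j$ and $i\ne j$, \eqref{EqCurv} gives
\[
L_j(x)-L_i(x)\ge c\theta|y_i-y_j|^2\ge c'\theta r\,|\nabla L_j-\nabla L_i| .
\]
So $\max_iL_i=L_j$ within distance $c'\theta r$ of $Q_j$. Let $\Phi$ be the convolution of $\max_iL_i$ with a smooth, even, nonnegative mollifier of radius $c'\theta r/2$. The function $\Phi$ is smooth and convex, $\Phi\ge\max_iL_i$, and $\Phi=L_j$ near $Q_j$. On a fixed neighborhood of $\{p=1\}$,
\[
|\Phi-p|+|\nabla\Phi-\nabla p|\le Cr,\qquad |D^2\Phi|\le C/\theta .
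\]

For $0\le\eps\le r$, we define the smooth room
\begin{equation}\label{EqOmegaEps}
\Omega_\eps=\{x:\ \Phi(x)+\eps|x|^2<1\}\subset P .
\end{equation}
By the implicit function theorem, its gauge differs from $p$ by $O(r)$ in $C^1(S^{n-1})$ and by $O(1/\theta)$ in $C^2(S^{n-1})$. Since $\omega$ is concave, the difference in $C^{1,\omega}$ is at most
\[
Cr+C\sup_{t>0}\frac{\min(r,t/\theta)}{\omega(t)}=Cr+\frac{Cr}{\omega(\theta r)},
\]
which tends to $0$ with $r$. We fix $r$ so small that all the rooms $\Omega_\eps$ lie in $\mathcal U$ and all the facets have diameter less than $\tau/2$.

We obtain $Q_j'$ by removing from $Q_j$ thin open slabs around the subspaces which form $H_j$. We choose the slabs so that $\bigcup_jQ_j'$ still occupies a fraction of $\del P$ greater than $1-\beta/2$. Each $Q_j'$ is a finite union of polytopes, so its relative boundary has area zero. For any room, let $K_j$ be the radial projection of $Q_j'$ on its wall.

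Consider first $\Omega_\eps$. As $\eps\to0$, the radial projection of the convex set $Q_j$ tends to the identity in $C^1$. Hence, for small $\eps>0$, condition (a) and the bound on the diameters hold. The ratio in (b) is bounded below for $i\ne j$, and tends to $0$ uniformly for $i=j$. Condition (c) holds by Lemma~\ref{LemInflate}. Finally, $\mu(E)<\beta\mu(\del\Omega_\eps)$, because the area of $\del\Omega_\eps$ is at most that of $\del P$.

We fix such an $\eps$. All these properties persist for rooms which are $C^1$-close to $\Omega_\eps$. For (c), this follows by compactness: the chords between different sets $K_j$ have lengths bounded below, so a limit of orbits violating (c) is an orbit violating (c).
\end{proof}

\subsection{Boundary estimates at high frequencies}\label{SubBound}

We turn to Proposition~\ref{PropWave}, and argue by contradiction. If $M(\chi)=\infty$, then by Section~\ref{SecModel} there is a sequence of solutions with
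\[
k\to\infty,\qquad\|u\|=1,\qquad\|F\|=o(k).
\]
We omit the index of the sequence, and write $\lesssim$ for inequalities up to a constant independent of $k$. By~\eqref{EqEnergy},
\begin{equation}\label{EqSmall}
\|\nabla u\|\lesssim k,\qquad\int_{\del\Omega}\chi|u|^2\dmu=o(1),\qquad\|\del_\nu u\|_{L^2(\del\Omega)}=o(k).
\end{equation}
We set $\Pi=k^2|u|^2-|\nabla u|^2$ on $\del\Omega$, and
\[
Y=1+\int_{\del\Omega}|u|^2\dmu,\qquad Z=k^{-2}\int_{\del\Omega}\chi|\nabla u|^2\dmu .
\]
For a real function $g$ of class $C^1$, the choice $v=gu$ in~\eqref{EqVF} gives
\begin{equation}\label{EqL}
\int_\Omega g\,(k^2|u|^2-|\nabla u|^2)\dx=\re\int_\Omega\bar u\,\nabla g\cdot\nabla u\dx+o(k)\|g\|_\infty .
\end{equation}
Therefore~\eqref{EqRellich} becomes
\begin{multline}\label{EqR}
\int_{\del\Omega}\Pi\,m\cdot\nu\dmu=2\int_\Omega Dm[\nabla u]\dx+\re\int_\Omega\bar u\,\nabla(\dive m)\cdot\nabla u\dx\\
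+o(k)\|\dive m\|_\infty+o(k^2)(1+\sqrt Z)\|m\|_\infty .
\end{multline}
The factors $o(\cdot)$ are uniform in $g$ and $m$. Since $x\cdot\nu\ge c>0$, the choice $m=x$ gives $\|\nabla u\|^2_{L^2(\del\Omega)}\lesssim k^2Y$. Thus
\begin{equation}\label{EqPiL1}
\int_{\del\Omega}|\Pi|\dmu\lesssim k^2Y .
\end{equation}

The normal is not Lipschitz, so it cannot be used directly as a multiplier. We regularize it in a way which preserves convexity. Let
\[
\delta=k^{-15/16},\qquad\ell=k^{-1/2},\qquad b=p^2-1 .
\]
A subscript $t$ denotes convolution with a smooth, even, nonnegative mollifier at scale $t$. The function $b_\delta$ is convex, and on $\overline\Omega$ we have
\[
|b_\delta-b|\lesssim\delta^{1+\gamma},\quad|\nabla b_\delta-\nabla b|\lesssim\delta^\gamma,\quad|D^2b_\delta|\lesssim\delta^{\gamma-1},\quad|D^3b_\delta|\lesssim\delta^{\gamma-2}.
\]
We put $d=-b_\delta$, so that $-C\delta^{1+\gamma}\le d\le1$ on $\overline\Omega$. For a real function $w$ in a bounded subset of $C^\gamma(\R^n)$, we define
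\[
m_w=W\nabla b_\delta,\qquad W(x)=w_{d(x)+\delta}(x)-(d(x)+\ell)^{1/2}+\ell^{1/2}.
\]
The first term of $W$ has gradient $O((d+\delta)^{\gamma-1})$ and second derivatives $O(\delta^{\gamma-2})$. Hence $m_w$ is bounded, and
\begin{equation}\label{EqMw}
\|m_w\|_{C^2(\overline\Omega)}\lesssim\delta^{\gamma-2}+\ell^{-3/2}+\ell^{-1/2}\delta^{\gamma-1}\lesssim k^{63/64},\qquad m_w=w\nabla b+O(\delta^\gamma)\ \text{ on }\del\Omega .
\end{equation}
Where $W\ge0$, the term $W D^2b_\delta$ of $Dm_w$ is nonnegative. At these points, we obtain
\begin{align}
Dm_w[\zeta]&\ge\tfrac12(d+\ell)^{-1/2}|\nabla b_\delta\cdot\zeta|^2-C(d+\delta)^{\gamma-1}|\zeta|\,|\nabla b_\delta\cdot\zeta|\notag\\
&\ge\tfrac14(d+\ell)^{-1/2}|\nabla b_\delta\cdot\zeta|^2-\big(C|b|^{2/5}+o(1)\big)|\zeta|^2 .\label{EqPos}
\end{align}
The second line uses Young's inequality and the bound
\[
(d+\ell)^{1/2}(d+\delta)^{2\gamma-2}\lesssim(d+\delta)^{2/5}+\ell^{1/2}\delta^{-1/10}.
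\]
The constant $C$ in~\eqref{EqPos} depends only on $n$, $\Lambda$ and $\|w\|_{C^\gamma}$.

\begin{lemma}\label{LemTrace}
If $\chi$ is regular, then $Z\lesssim1$ and $Y\lesssim k^{7/8}$. In particular, $\delta^\gamma Y\to0$.
\end{lemma}

\begin{proof}
Let $\E=1+\sqrt Z+\delta^\gamma Y$.

\emph{Step 1.} Let $g$ be real with $\|g\|_{C^\gamma(\del\Omega)}\le1$. For a large fixed $C_0$, the functions $w=(C_0\,x\cdot\nu\pm g)/|\nabla b|$ on $\del\Omega$ have extensions to $\R^n$ which are bounded in $C^\gamma$ and satisfy $w\ge1$. Then $W\ge0$ on $\Omega$. By~\eqref{EqR}--\eqref{EqPos},
\[
\int_{\del\Omega}\Pi\,(C_0\,x\cdot\nu\pm g)\dmu\ge\frac12\int_\Omega\frac{|\nabla b_\delta\cdot\nabla u|^2}{(d+\ell)^{1/2}}\dx-Ck^2\E .
\]
On the other hand, \eqref{EqR} with $m=x$ gives $\int_{\del\Omega}\Pi\,x\cdot\nu\dmu=O(k^2\E)$. Consequently,
\begin{equation}\label{EqPressure}
\Big|\int_{\del\Omega}\Pi g\dmu\Big|\lesssim k^2\E\,\|g\|_{C^\gamma(\del\Omega)},\qquad\int_{\Omega\cap\{d<\ell\}}|\nabla b_\delta\cdot\nabla u|^2\dx\lesssim k^2\ell^{1/2}\E .
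\end{equation}
The divergence theorem for the field $|u|^2(1-d/\ell)_+\nabla b_\delta$ now yields
\begin{equation}\label{EqY}
Y\lesssim\ell^{-1}+\delta^{\gamma-1}+k\ell^{1/4}\E^{1/2}\lesssim k^{7/8}\E^{1/2}.
\end{equation}
It remains to prove that $Z\lesssim\E$. Indeed, since $\delta^\gamma k^{7/8}=k^{-1/64}$, this gives $\E\lesssim1+\E^{1/2}$. So $\E\lesssim1$, and the lemma follows.

\emph{Step 2.} Let $\varphi$ be a fixed smooth function with $0\le\varphi\le\chi$ on $\del\Omega$. The choice $m=\varphi x$ in~\eqref{EqR}, together with~\eqref{EqSmall}, gives
\[
\int_{\del\Omega}\varphi|\nabla u|^2\dmu\lesssim k^2\E .
\]
If $\chi$ is smooth, we take $\varphi=\chi$, and the proof is complete. If $\chi$ is a characteristic function and $n=2$, it remains to treat the neighborhoods of the endpoints of the arcs.

\emph{Step 3.} We center the coordinates at an endpoint, so that locally $\Omega=\{x_2>\psi(x_1)\}$, with $\psi(0)=\psi'(0)=0$, and $\chi=1$ for small $x_1>0$. In the spirit of the Morrey--Campanato estimates of~\cite{PV}, we set
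\[
\mathcal N=\sup_{r\ge R_0/k}\ \frac1{k^2r}\int_{\Omega\cap B_r}(|\nabla u|^2+k^2|u|^2)\dx<\infty,
\]
where $R_0\ge1$ will be fixed below. For $r\ge R_0/k$, we use the two fields
\[
m=\nabla(x\cdot Sx+r^2)^{1/2},\qquad S=\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{or}\quad S=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.
\]
They satisfy $Dm\ge0$ and $|D^jm|\lesssim(|x|+r)^{-j}$ for $j\le2$.

Near $0$, the boundary function $m\cdot\nu$ differs from its value on a flat wall, $-S_{21}x_1(x_1^2+r^2)^{-1/2}$, by
\[
m(x_1,\psi)\cdot(\nu-\nu(0))+\big(m(x_1,\psi)-m(x_1,0)\big)\cdot\nu(0).
\]
We have $|\psi|\lesssim|x_1|^{1+\gamma}$ and $|\psi'|\lesssim|x_1|^\gamma$. So this difference is $O(|x_1|^\gamma)$, and its $C^\gamma$ seminorm on each dyadic interval is $O(1)$. It is therefore bounded in $C^\gamma$, uniformly in $r$. Thus $m\cdot\nu=\vartheta+g$ on $\del\Omega$, with $\|g\|_{C^\gamma}\lesssim1$. Here $\vartheta=0$ for the first field, and
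\[
\vartheta=\varphi\,\big(1+x_1(x_1^2+r^2)^{-1/2}\big)\ge0
\]
for the second, where $\varphi$ is a fixed cutoff with small support, equal to $1$ near $0$.

Summing over dyadic annuli, we find $\int_\Omega(|x|+r)^{-2}|u||\nabla u|\dx\lesssim k\mathcal N/r\le k^2\mathcal N/R_0$. Hence~\eqref{EqR} and~\eqref{EqPressure} give
\begin{equation}\label{EqEdge}
2\int_\Omega Dm[\nabla u]\dx+\int_{\del\Omega}\vartheta|\nabla u|^2\dmu\le k^2\int_{\del\Omega}\vartheta|u|^2\dmu+Ck^2(\E+\mathcal N/R_0),
\end{equation}
with $C$ independent of $r$ and $R_0$.

For the first field, $Dm\ge c/r$ on $B_{2r}$. Also, \eqref{EqL} with a cutoff at scale $r$ gives
\[
k^2\int_{\Omega\cap B_r}|u|^2\dx\lesssim\int_{\Omega\cap B_{2r}}|\nabla u|^2\dx+k\mathcal N+o(k).
\]
Therefore $\mathcal N\le C(\E+\mathcal N/R_0)$. We fix $R_0\ge 2C$, and obtain $\mathcal N\lesssim\E$.

For the second field, we take $r=R_0/k$. The local trace inequality gives $\int_{\del\Omega\cap B_\rho}|u|^2\dmu\lesssim k\rho\,\mathcal N$ for $\rho\ge r$. We have $\vartheta\le2\chi$ for $x_1>0$, and $\vartheta\lesssim r^2/(x_1^2+r^2)$ for $x_1\le0$. Thus
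\[
\int_{\del\Omega}\vartheta|u|^2\dmu\lesssim1+\sum_{j\ge0}4^{-j}\,k\,2^jr\,\mathcal N\lesssim\E .
\]
Since $\vartheta\ge1$ on the arc near its endpoint, \eqref{EqEdge} completes the proof of $Z\lesssim\E$.
\end{proof}

\subsection{Frequency-uniform bound}\label{SubWave}

Let $h=1/k$. After extraction, the measures $1_\Omega|u|^2\dx$ converge weakly to a probability measure $\sigma$ on $\overline\Omega$. By~\eqref{EqL}, the measures $1_\Omega|h\nabla u|^2\dx$ have the same limit. We may also assume that $u$ has a semiclassical measure $\tilde\sigma$ on $\Omega\times\R^n$.

We use the following standard facts~\cite[Chapter~5]{Zw}, which hold because $\|(h^2\Delta+1)u\|=o(h)$. The measure $\tilde\sigma$ is carried by $\{|\xi|=1\}$, it projects to $\sigma|_\Omega$, and it satisfies $\xi\cdot\nabla_x\tilde\sigma=0$ over $\Omega$. Its support is therefore a union of oriented open chords. By convexity, these chords are transversal to $\del\Omega$ at both ends.

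\begin{lemma}\label{LemReflect}
Two oriented chords related by a reflection at a point of $\del\Omega$ are either both in $\supp\tilde\sigma$ or both outside it.
\end{lemma}

\begin{proof}
We center the coordinates at the point of reflection, so that locally $\Omega=\{x_n>\psi(x')\}$, with $\psi\ge0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. The two directions are $(\zeta_0,\pm\lambda(\zeta_0))$, where $\lambda(\zeta)=\sqrt{1-|\zeta|^2}$ and $|\zeta_0|<1$. Let $f(x')=u(x',\psi(x'))$ in the chart, extended by $0$. In this proof, norms are taken in $L^2(\R^{n-1})$. Lemma~\ref{LemTrace} gives
\begin{equation}\label{Eqf}
h^\gamma\|f\|^2\to0 .
\end{equation}

We use compactly supported symbols $a(x',\zeta)$ whose $\zeta$-derivatives of all orders are $C^\gamma$ in $x'$. The operator $\Op(a)=a(x',hD')$ has a kernel $h^{1-n}\check a(x',(x'-y')/h)$, with $\check a$ rapidly decreasing in its second argument. Schur's test gives, in operator norm,
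\[
\Op(a)=O(1),\qquad\Op(a)^*=\Op(\bar a)+O(h^\gamma),\qquad\Op(a)\Op(a')=\Op(aa')+O(h^\gamma).
\]
We call $f$ \emph{negligible} if $\Op(a)f\to0$ for some symbol with $a(0,\zeta_0)\ne0$. In this case, $\Op(a')f\to0$ for every $a'$ supported close enough to $(0,\zeta_0)$, by~\eqref{Eqf} and the factorization $a'=(a'/a)a$. We show that, for each sign, the chord is outside $\supp\tilde\sigma$ if and only if $f$ is negligible. This proves the lemma.

Fix a closed ball centered at $\zeta_0$ and contained in $\{|\zeta|<1\}$, and let $|\nabla\lambda|\le A_0$ on it. Let $\eta$ be a real smooth function supported in this ball, with $\eta(\zeta_0)=1$. Put $A_1=2A_0+2$. We fix $t>0$ so small that $\psi<t$ and $A_0|\nabla\psi|\le1/4$ for $|x'|\le2A_1t$. Let $\Theta(x')$ be a cutoff supported in this set, equal to $1$ for $|x'|\le A_1t$. With $c_\pm=\lambda(\zeta)\mp\zeta\cdot\nabla\psi(x')>0$, we define
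\[
T_\pm g(z)=(2\pi h)^{1-n}\iint e^{\frac ih[(z-x')\cdot\zeta\mp\psi(x')\lambda(\zeta)]}\,c_\pm(x',\zeta)\,\eta(\zeta)\,\Theta(x')\,g(x')\dx'\,{\rm d}\zeta .
\]

\emph{The operator $T_\pm^*T_\pm$.} Its kernel is an integral in $\zeta$ with phase $(x'-y')\cdot\zeta\pm(\psi(x')-\psi(y'))\lambda(\zeta)$. The $\zeta$-gradient of this phase has length at least $|x'-y'|/2$. So the kernel is $O(h^{1-n}(1+|x'-y'|/h)^{-j})$ for all $j$, and $T_\pm$ is uniformly bounded.

We replace $\psi(x')-\psi(y')$ by $\nabla\psi(x')\cdot(x'-y')$ in the phase, and $y'$ by $x'$ in the amplitude. Interpolating between the two phases shows that the error satisfies the same kernel bound with the extra factor $|x'-y'|^{1+\gamma}/h+|x'-y'|^\gamma$. The change of variable $\zeta\mapsto\zeta\pm\lambda(\zeta)\nabla\psi(x')$ has Jacobian $c_\pm/\lambda$. We obtain
\begin{equation}\label{EqTT}
T_\pm^*T_\pm=\Op(a_\pm^2)+O(h^\gamma),\qquad a_\pm\big(x',\zeta\pm\lambda\nabla\psi(x')\big)=\Theta\,\eta\,\sqrt{\lambda c_\pm}\,.
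\end{equation}
In particular, $a_\pm(0,\zeta_0)\ne0$. Also, the kernel of $T_\pm$ is rapidly decreasing and $O(h^\infty)$ away from the set
\begin{equation}\label{EqLocal}
\{|z-x'|\le|x'|/4\}.
\end{equation}

\emph{The relation with $\tilde\sigma$.} For $t\le y\le2t$, we apply Green's formula to $\Theta u$ and to the plane wave $e^{-i(x'\cdot\zeta\pm x_n\lambda)/h}$ on $\{\psi<x_n<y\}$. We multiply the result by $h\eta(\zeta)$ and take the inverse semiclassical Fourier transform. This gives, uniformly in $y$,
\begin{equation}\label{EqGreen}
T_\pm f=e^{\mp iy\lambda(hD')/h}\,\eta(hD')\big(\lambda(hD')\pm hD_n\big)(\Theta u)(\cdot,y)+o(1)\quad\text{in }L^2(|z|\le t).
\end{equation}
Indeed, there are three error terms. The term coming from $h\Theta F$ is $o(1)$ by Minkowski's inequality. The term coming from $h\del_\nu(\Theta u)$ is $o(1)$ by~\eqref{EqSmall}, \eqref{Eqf} and the above kernel bound. The term $h[\Delta,\Theta]u$ is bounded in $L^2$ and supported in $|x'|\ge A_1t$. It is transported over a distance at most $2A_0t$, so it contributes $O(h^\infty)$ for $|z|\le t$.

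Let $\varphi_1\in C_c^\infty(|z|<t)$, and let $\rho\in C_c^\infty(]t,2t[)$ be real with $\int\rho^2=1$. We average the squared norms in~\eqref{EqGreen} against $\rho(y)^2\,{\rm d}y$. Egorov's theorem for the Fourier multiplier $\lambda(hD')$ gives
\begin{equation}\label{EqFlux}
\lim\|\varphi_1T_\pm f\|^2=4\int_{\{\pm\xi_n>0\}}\Big|\rho(x_n)\,\varphi_1\Big(x'-\frac{x_n\xi'}{\xi_n}\Big)\,\eta(\xi')\,\xi_n\Big|^2{\rm d}\tilde\sigma .
\end{equation}

\emph{Conclusion.} Suppose that the chord is outside $\supp\tilde\sigma$. We choose $\varphi_1$ equal to $1$ near $0$, and take the supports of $\varphi_1$ and $\eta$ so small that~\eqref{EqFlux} vanishes. Let $\varphi$ be a cutoff equal to $1$ near $0$, with a much smaller support. By~\eqref{EqLocal}, $\varphi T_\pm^*(1-\varphi_1)=O(h^\infty)$. Hence $\varphi T_\pm^*T_\pm f\to0$. By~\eqref{EqTT} and~\eqref{Eqf}, $f$ is negligible.

Conversely, suppose that $f$ is negligible. If the cutoff $\varphi$ and the function $\eta$ have small supports, then
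\[
\|T_\pm\varphi f\|^2=\|\Op(\varphi a_\pm)f\|^2+O(h^\gamma\|f\|^2)\to0 .
\]
We now take $\varphi_1$ with $\varphi_1(0)=1$ and with a much smaller support. Then $\varphi_1T_\pm(1-\varphi)=O(h^\infty)$. So~\eqref{EqFlux} vanishes, and the chord is outside $\supp\tilde\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropWave}]
We show that $\sigma=0$, which is a contradiction.

\emph{There is no mass near the absorber.} Let $y\in\del\Omega$ with $\chi(y)>0$. Then $\chi\ge c>0$ near $y$. Let $e$ be a unit vector close to $\nu(y)$, and let $t$ be slightly smaller than $y\cdot e$. By strict convexity, the cap $\del\Omega\cap\{x\cdot e\ge t\}$ is so small that $\chi\ge c$ and $e\cdot\nu>0$ on it. We take $m=(x\cdot e-t)_+^3\,e$ in~\eqref{EqR}. Since $\Pi\le k^2|u|^2$, \eqref{EqSmall} and Lemma~\ref{LemTrace} give
\[
\int_\Omega(x\cdot e-t)_+^2\,|e\cdot\nabla u|^2\dx=o(k^2).
\]
Using $n$ linearly independent vectors $e$, we conclude that $y\notin\supp\sigma$.

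\emph{There is no mass on the chords joining different sets $K_j$.} By the previous step, both ends of a chord in $\supp\tilde\sigma$ lie in $\bigcup_jK_j$. By Lemma~\ref{LemReflect}, the same holds for every chord of its orbit. If one of these chords joins two different sets, then so do all of them, by (b). This contradicts (c). Therefore
\[
\supp\sigma\subset\bigcup_j\conv K_j .
\]

\emph{There is no mass in $\conv K_j$.} Fix $y\in K_j$ and let $z=y+\nu(y)$. Choose $w\in C^\gamma(\R^n)$ equal to $(z-x)\cdot\nabla b/|\nabla b|^2$ in a ball around $y$. The radius of this ball and $\|w\|_{C^\gamma}$ can be controlled in terms of $n$ and $\Lambda$. We have $w(y)=1/|\nabla b(y)|>0$. Consider the field
\[
m=x-z+m_w .
\]
By~\eqref{EqMw}, $m\cdot\nu=O(\delta^\gamma)$ near $y$. If $\tau=\tau(n,\Lambda)$ is small and $k$ is large, then $W\ge0$ on $\Omega\cap B_{2\tau}(y)$, and~\eqref{EqPos} gives $Dm[\zeta]\ge|\zeta|^2/2$ there.

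By (a), there is a cutoff $\varphi\ge0$, supported in $B_{2\tau}(y)$, which equals $1$ near $\conv K_j$ and $0$ near the other hulls. Then $\sigma(\supp\nabla\varphi)=0$. We apply~\eqref{EqR} to $\varphi m$. By~\eqref{EqPiL1}, \eqref{EqMw} and Lemma~\ref{LemTrace},
\[
\int_\Omega\varphi|\nabla u|^2\dx\lesssim k^2\delta^\gamma Y+\int_\Omega|\nabla\varphi||\nabla u|^2\dx+o(k^2)=o(k^2).
\]
Thus $\sigma(\conv K_j)=0$ for every $j$.
\end{proof}

The proof of Theorem~\ref{ThMain} is now complete.

\subsection{Exponential decay in time}\label{SubTime}

\begin{corollary}
Let $\Omega$ be a typical room of $\mathcal C_\omega$, let $\beta\in\,]0,1[$ and let $a,\kappa>0$. There is a smooth distribution $\chi$, supported on a fraction of the wall smaller than $\beta$, such that the system
\[
\del_t^2w=\Delta w\ \text{ in }\Omega,\qquad\del_\nu w+\chi\,(a\,\del_tw+\kappa w)=0\ \text{ on }\del\Omega
\]
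is uniformly exponentially stable in $H^1(\Omega)\times L^2(\Omega)$. If $n=2$, one can also take for $\chi$ the characteristic function of finitely many arcs.
\end{corollary}

\begin{proof}
We take $\chi$ from Theorem~\ref{ThMain}, with $\alpha=\kappa-iak$. Let $H$ be the space $H^1(\Omega)$ with the inner product $(w,v)_H=(\nabla w,\nabla v)+\kappa\int\chi w\bar v\dmu$. The generator $\mathcal A$ of the system is dissipative on $H\times L^2$ and has compact resolvent. It has no imaginary eigenvalue, by the uniqueness argument of Section~\ref{SecModel} and since $\kappa>0$. By the Gearhart--Pr\"uss theorem~\cite{Pr}, it suffices to bound its resolvent on the imaginary axis. By conjugation, it suffices to bound $(w,z)=(-ik-\mathcal A)^{-1}(f,g)$ for $k\ge1$. We have
\begin{equation}\label{EqRes}
z=-ikw-f,\qquad(w,v)_H+a\int_{\del\Omega}\chi z\bar v\dmu-ik(z,v)=(g,v)\quad\forall v\in H .
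\end{equation}
So $z$ solves~\eqref{EqVF} with the right-hand side $-ik(g,v)-(f,v)_H$. The solution operator of~\eqref{EqVF} is $O(1/k)$ from $L^2$ to $L^2$, and $O(1)$ from $L^2$ to $H$. By transposition, it is also $O(1)$ from $H'$ to $L^2$. Hence $\|z\|+k\|w\|\lesssim\|f\|_H+\|g\|$. The real part of~\eqref{EqRes} with $v=w$ then gives the same bound for $\|w\|_H$.
\end{proof}

\section{Lower bounds}\label{SecLower}

The first bound below is a form of Sabine's law of room acoustics. It holds on all Sobolev admissible domains of~\cite{MMR}, that is, on bounded $(\eps,\infty)$-domains with a $d$-upper regular boundary measure $\mu$, $n-2<d<n$. On such a domain, the problem is understood in the sense of~\eqref{EqVF}.

\begin{theorem}\label{ThLower}
Assume~\eqref{EqAlpha}, and let $\chi:\del\Omega\to[0,1]$ be measurable.
\begin{enumerate}
\item If $(\Omega,\mu)$ is Sobolev admissible and $\chi$ has mean value $\beta>0$, then
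\[
M(\chi)\ge\frac{c\,|\Omega|}{\beta\,\mu(\del\Omega)} .
\]
Here $c>0$ depends only on $n$, $a_0$, $a_1$ and the norm of an $H^1$-extension operator of $\Omega$ on $H^1$ and on $L^1$.
\item If $\Omega$ is a ball and $\mu(\{\chi>0\})<\frac12\mu(\del\Omega)$, then $M(\chi)=\infty$.
\item There is a dense set of smooth rooms in $\mathcal C_\omega$, each of which has a threshold $\beta_0>0$ such that $M(\chi)=\infty$ whenever $\mu(\{\chi>0\})<\beta_0\,\mu(\del\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $M=M(\chi)<\infty$. Let $v$ belong to the domain of the Neumann Laplacian, with $\|v\|=1$. We solve~\eqref{EqVF} with $F=v$. By~\eqref{EqEnergy}, $\int\chi|u|^2\dmu\le M/(a_0k^2)$. Using $v$ as a test function, we obtain
\begin{equation}\label{EqQuasi}
1\le M\,\frac{\|(\Delta+k^2)v\|}{k}+a_1\Big(\frac M{a_0}\int_{\del\Omega}\chi|v|^2\dmu\Big)^{1/2}.
\end{equation}

1. Let $(\lambda_j,v_j)$ be the Neumann eigenpairs, with $\|v_j\|=1$. An $(\eps,\infty)$-domain has an extension operator which is bounded on $H^1$ and on $L^1$~\cite{Ro}. This gives the Nash inequality on $\Omega$, and hence the heat kernel bound~\cite[Section~2.4]{Da}
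\[
\sum_je^{-t\lambda_j}|v_j(x)|^2\le Ct^{-n/2},\qquad0<t\le1 .
\]
The trace does not increase the $L^\infty$ norm. Applying this to finite linear combinations of the $v_j$, we see that the bound also holds $\mu$-almost everywhere on $\del\Omega$. By comparison with the Dirichlet eigenvalues, $\sum_je^{-t\lambda_j}\ge(1-o(1))|\Omega|(4\pi t)^{-n/2}$ as $t\to0$. So there is $j$ with $\lambda_j\ge1$ and $\int\chi|v_j|^2\dmu\le C\beta\mu(\del\Omega)/|\Omega|$. We apply~\eqref{EqQuasi} with $v=v_j$ and $k^2=\lambda_j$.

2. We may take the unit ball. The set $D=\{x\in\del\Omega:\chi(x)=\chi(-x)=0\}$ has positive measure. We approximate $1_D$ in $L^2(\del\Omega)$ by a finite sum $G=\sum_lG_l$ of spherical harmonics of even degrees $l$. The ratio $\int\chi|G|^2\dmu\big/\int|G|^2\dmu$ can thus be made arbitrarily small.

The Neumann eigenfunctions of degree $l$ have the radial part $r^{1-n/2}J_{l+n/2-1}(k_lr)$. By the large argument asymptotics of the Bessel functions, their frequencies are
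\[
k_l=\pi\Big(j+\frac l2+\frac{n-1}4\Big)+O_l(1/j),\qquad j\to\infty .
\]
Since all the degrees are even, there are arbitrarily large $k$ such that each degree in $G$ has a frequency $k_l=k+O(1/k)$. Let $v$ be the sum of the corresponding eigenfunctions with boundary values $G_l$. The same asymptotics give $\|v\|^2\to\frac12\int|G|^2\dmu$, and $\|(\Delta+k^2)v\|=O(1)$. We normalize $v$ and let $k\to\infty$ in~\eqref{EqQuasi}. The above ratio is then at least $a_0/(2a_1^2M)$, a contradiction.

3. In Subsection~\ref{SubDense}, we include the two ends of a diameter among the points $y_j$, and take $\eps=0$ in~\eqref{EqOmegaEps}. The smooth rooms obtained in this way are dense. Each is flat near these two points, and orthogonal there to the diameter. So it contains a cylinder $B\times\,]0,L[$ whose two bases lie in the wall.

Suppose that $\mu(\{\chi>0\})$ is less than the area of $B$. Then $\chi$ vanishes on both bases over a set $D\subset B$ of positive measure. We take $v=\varphi(x')\cos(kx_n)$, where $k\in(\pi/L)\mathbb N$ and $\varphi\in C_c^\infty(B)$ approximates $1_D$ in $L^2$. Again $\|(\Delta+k^2)v\|=O(1)$, and~\eqref{EqQuasi} gives a contradiction as before.
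\end{proof}

\begin{remark}
The order $1/\beta$ is attained if the domain may depend on $\beta$. For small $\eps>0$, let $\Omega\subset\R^2$ be bounded by the spiral $r=e^{\eps\theta}$, $0\le\theta\le2\pi$, and by the segment joining its ends. These domains are uniformly Lipschitz, but not convex. Let $\chi$ be the characteristic function of the segment, so that $\beta$ is comparable to $\eps$. The rotated multiplier $m=\eps x+(-x_2,x_1)$ of Osses~\cite{Os} is tangent to the spiral, and $m\cdot\nu\ge1$ on the segment. Hence~\eqref{EqRellich} and~\eqref{EqEnergy} give, uniformly in $\eps$,
\[
\eps k^2\|u\|^2\lesssim k^2\int_{\del\Omega}\chi|u|^2\dmu+\|F\|\|\nabla u\|\lesssim\|F\|\big(k\|u\|+\|F\|\big).
\]
Thus $M(\chi)\lesssim1/\beta$.
\end{remark}

\begin{remark}
Three questions remain open here. Theorem~\ref{ThMain} gives no upper bound for $M(\chi)$ in terms of $\beta$. For $n\ge3$, it does not cover characteristic functions, because Step~3 of Lemma~\ref{LemTrace} is two-dimensional. Finally, the curvature of the rooms~\eqref{EqOmegaEps} is not bounded as $\beta\to0$, and we do not know whether a room of class $C^{1,1}$ can be $\beta$-absorbing for all $\beta>0$.
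\end{remark}

\end{document}
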